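# The Memory Cost of Group Meritocratic Fairness in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In group meritocratic selection, an agent repeatedly picks one of $K$ candidates, one per sensitive group, and aims for the candidate whose reward ranks highest within their own group. Grazzi et al. introduced this objective for linear contextual bandits, together with a policy whose memory grows linearly with the horizon $T$. We determine how far this memory can be reduced. If the reward densities are bounded by $M$, then for small $\varepsilon\le 1/K$, every policy with fair pseudo-regret at most $\varepsilon T$ must keep $\Omega(\sqrt{K/\varepsilon}\,\log(KM))$ bits between rounds. This holds even in dimension one, with a known reward model and no noise. We give a policy that matches the bound up to an absolute constant factor, apart from additive terms in memory and regret that are polylogarithmic in $T$. In particular, fair pseudo-regret $\sqrt T$ takes $\Theta(\sqrt K\log(KM)\,T^{1/4})$ bits, whereas standard pseudo-regret $\tilde O(\sqrt T)$ takes logarithmically many. We also show that, without a bound on the densities, no finite-memory policy improves on a lottery in the worst case.

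## 1 Introduction

Suppose that an employer fills one position per round and receives one applicant from each of $K$ groups. An applicant's performance is an unknown linear function of their features, and it is observed only after hiring. An employer who wants the best performers needs little bookkeeping, since the $O(d^2)$ numbers that define a ridge regression summarize all past hires.

Grazzi, Akhavan, Falk, Cella and Pontil [1] proposed a different goal for situations where rewards are not comparable across groups. The employer should hire the applicant with the highest *relative rank*, which is the fraction of the applicant's own group that they outperform. The Fair-Greedy policy of [1] estimates ranks from the applicants of the most recent half of the rounds, so it stores about $KdT/2$ real numbers. The authors point out this cost in their Section 4. It is natural to ask how much of it is due to the policy and how much to the fairness notion.

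We answer this question up to constant factors. For a target regret $\varepsilon\in(0,1/2]$ per round, define

$$
k=\min\{K,\lceil 1/\varepsilon\rceil\},\qquad S^*(\varepsilon)=\sqrt{k/\varepsilon}\;\log_2(kM). \tag{1}
$$

Then $\Theta(S^*(\varepsilon))$ bits are necessary and, at long horizons, sufficient. For $\varepsilon\le1/K$ this is $\Theta(\sqrt{K/\varepsilon}\log(KM))$. For $\varepsilon>1/K$ it is $\Theta(\varepsilon^{-1}\log(M/\varepsilon))$, and here our lower bound assumes that $K$ is at most polynomial in $M/\varepsilon$. Thus every fixed memory budget leads to linear fair regret, and regret $T^\gamma$ with $\gamma<1$ requires memory polynomial in $T$.

**Contributions and Organization.** Sec. 2 reviews earlier work and Sec. 3 defines the model. Sec. 4 proves the lower bound, which is our main result. Sec. 5 describes a policy with matching memory, and Sec. 6 bounds its regret. Sec. 7 lists open questions. Longer proofs are in the appendices.

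**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|x\|_V^2=x^\top Vx$. Mutual information $I$ and the Bernoulli divergence $\mathrm{kl}$ are in nats. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Related Works

Comparing candidates by their within-group rank goes back to Kearns, Roth and Wu [2] in the fairness literature, and the bandit version is due to [1]. The same rule is known in wireless networks as maximum quantile scheduling, where Patil and de Veciana [3] bound the number of samples needed to implement it. Recent minimax results for fair contextual bandits [4, 5] concern other fairness notions and do not restrict memory. Bandits with bounded memory have a long history [6], and a constant number of words suffices for near-optimal regret with finitely many arms [7]. We know of no earlier memory lower bound for selection by relative rank.

The closest memory bounds concern quantile sketches [8, 9, 10]. A sketch must report the rank of an arbitrary query. Our agent has an easier task in three ways, so lower bounds for sketches do not apply directly. Its queries are drawn from the unknown distributions and reveal information about them. It sees $K$ queries at once and can use each to help decode its memory about the others. Finally, it only has to name a winner.

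We borrow several ideas. Spreading mass along a random binary search path is the reduction from augmented indexing to greater-than [11], which Feldman and Xiao [12] used for threshold functions. The averaging step in Lemma 4.1 is the one behind the area theorem for erasure channels [13]. The policy uses the confidence sets and rare switching of OFUL [14], and multi-pass selection in the spirit of [15]. Its quantile levels are finer near the top, as in [10], and it has fallback thresholds as in the Cayley–Moser stopping problem [16].

## 3 Group Meritocratic Fairness with Bounded Memory

At round $t\in[T]$ the agent sees contexts $X_{t,1},\dots,X_{t,K}\in\mathbb R^d$, selects a group $a_t$, and observes $r_t=\langle\mu^*,X_{t,a_t}\rangle+\eta_t$.

**Assumption 1.** Let $K\ge2$, $M\ge1$ and $R\ge0$.

1. Conditionally on everything up to and including the choice of $a_t$, the noise $\eta_t$ is centered and $R$-subgaussian.
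2. Each $X_{t,a}$ is a copy of a random vector $X_a$ with $\|X_a\|_2\le1$, and $\|\mu^*\|_2\le1$.
3. The contexts of a round are independent of one another and of the past.
4. Each $\langle\mu^*,X_a\rangle$ has a density bounded by $M$.

Up to scaling, these conditions are those used in the analysis of [1]. That paper also asks that $X_a$ be absolutely continuous on an affine subspace. Our hard instances have this property, and our policy does not need it. We write $\lambda$ for the smallest nonzero eigenvalue of $\Sigma=K^{-1}\sum_a\mathbb E[X_aX_a^\top]$.

**Definition 3.1 (Fair pseudo-regret [1]).** Let $\mathcal F_a$ be the CDF of $\langle\mu^*,X_a\rangle$. The relative rank of a candidate is $u_{t,a}=\mathcal F_a(\langle\mu^*,X_{t,a}\rangle)$, and

$$
R_F(T)=\sum_{t=1}^T\Big(\max_a u_{t,a}-u_{t,a_t}\Big).
$$

The ranks in a round are independent and uniform on $[0,1]$, so their maximum has mean $K/(K+1)$.

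**Definition 3.2 ($S$-bit policy).** An $S$-bit policy has states $Z_t\in\{0,1\}^S$ and a random seed independent of the environment. The action $a_t$ is a function of $t$, the seed, $Z_{t-1}$ and the current contexts. The state $Z_t$ is a function of these and $r_t$.

These functions are arbitrary measurable maps and may depend on $T,K,d,M,R$. The clock, the seed and all computation within a round are free.

## 4 Memory Lower Bound

We take $d=1$, $\mu^*=1$ and no noise. For larger $d$, embed the instances in the first coordinate.

**Hard instances.** Fix integers $m,D\ge1$ and numbers $\pi\in(0,1]$, $q\in(0,1/2]$, and set $h=\pi/m$. Split $(0,1]$ into $m$ equal blocks. Split each block into $2^D-1$ equal cells, indexed by the binary strings of length less than $D$. Order the cells as in a binary search tree: strings beginning with $s0$ lie to the left of $s$, and strings beginning with $s1$ lie to its right.

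For every group $a$ and block $j$, draw $\theta_{a,j}\in\{0,1\}^D$, with all bits independent Bernoulli($q$). Write $\Theta_a=(\theta_{a,j})_{j\le m}$ and $\Theta=(\Theta_a)_a$. Given $\Theta$, a candidate of group $a$ is generated as follows.

- With probability $1-\pi$, it is uniform on $[-1,0]$.
- Otherwise, draw a block $j\in[m]$, a depth $i\in[D]$ and a position $\chi\in[0,1]$ uniformly. Place the candidate at relative position $\chi$ in the cell of block $j$ indexed by the prefix $\theta_{a,j,<i}$.

The density is at most $\max\{1,\pi2^D/D\}$. Except in Proposition 4.5, we choose a number $\kappa\ge2$ and set

$$
\pi=\frac1{2\kappa},\qquad D=\lfloor\log_2(\kappa M)\rfloor+3\ge4. \tag{2}
$$

Then the density is at most $M$, and $\lambda\ge(1-\pi)/3\ge1/4$.

A candidate of the second kind lies above the occupied cell of depth $l<i$ exactly when $\theta_{a,j,l}=1$. It lies above all $D-i$ deeper occupied cells if $\theta_{a,j,i}=0$, and below all of them otherwise. Its rank is therefore

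$$
u_a=1-\pi+(j-1)h+\frac hD\Big(\sum_{l<i}\theta_{a,j,l}+\chi+(D-i)(1-\theta_{a,j,i})\Big). \tag{3}
$$

The context reveals every quantity in (3) except $\theta_{a,j,i}$, which we call the candidate's *hidden bit*.

Fix an $S$-bit policy and a round $t$. We condition on the seed, write $Z=Z_{t-1}$, and drop the index $t$. Let $\rho$ be the expected regret of the round, averaged over $\Theta$, and let $\mathcal T=\{a:X_a>0\}$. Define

$$
\mathcal O_a=\sigma\big(Z,\ X_1,\dots,X_K,\ (\Theta_b)_{b\in\mathcal T\setminus\{a\}}\big).
$$

The action and all ranks $u_b$ with $b\ne a$ are $\mathcal O_a$-measurable. For $a\in\mathcal T$, let $\hat q_a$ be the conditional probability, given $\mathcal O_a$, that the hidden bit of $a$ is 1.

The state may mix the groups, for example by storing parities of their bits. The first lemma shows that the rest of the pool gives little help in decoding such a state.

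**Lemma 4.1 (Information about hidden bits).** For every $a$,

$$
\mathbb E\big[\mathbf 1\{a\in\mathcal T\}\,\mathrm{kl}(\hat q_a,q)\big]\le Sh/D.
$$

If $\pi\le1/4$, then the sum of the left-hand side over all $a$ is also at most $Sh/D$.

*Proof.* For $a\notin A\subseteq[K]$, let $\phi(a,A)=I(\Theta_a;Z\mid\Theta_A)$. Since the $\Theta_a$ are independent, the chain rule gives

$$
\sum_{a\notin A}\phi(a,A)\le I(\Theta_{[K]\setminus A};Z\mid\Theta_A)\le S\ln2. \tag{4}
$$

The set $\mathcal T$ and the blocks, depths and positions of the current candidates are independent of $(\Theta,Z)$. Condition on $\mathcal T\setminus\{a\}=A$. Candidate $a$ has block $j$ and depth $i$ with probability $h/D$, and in that case

$$
\hat q_a=\mathbb P(\theta_{a,j,i}=1\mid Z,\Theta_A,\theta_{a,j,<i}). \tag{5}
$$

The mean of $\mathrm{kl}(\hat q_a,q)$ is then $I(\theta_{a,j,i};Z,\Theta_A,\theta_{a,j,<i})$. This can only grow if we add the strings $\theta_{a,j'}$ with $j'<j$ to the second argument. By independence and the chain rule, the enlarged terms sum over $(j,i)$ to $\phi(a,A)$. Hence

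$$
\mathbb E\big[\mathbf 1\{a\in\mathcal T\}\,\mathrm{kl}(\hat q_a,q)\big]\le\frac hD\,\mathbb E\,\phi(a,\mathcal T\setminus\{a\}),
$$

and (4) gives the first claim. The event $a\notin\mathcal T$ is independent of $\mathcal T\setminus\{a\}$. So for $\pi\le1/4$,

$$
\sum_a\mathbb E\,\phi(a,\mathcal T\setminus\{a\})=\frac1{1-\pi}\,\mathbb E\sum_{a\notin\mathcal T}\phi(a,\mathcal T)\le\frac{S\ln2}{1-\pi}\le S.\qquad\blacksquare
$$

We next consider rounds in which a single hidden bit decides the winner.

**Lemma 4.2 (Close contests).** Take $\kappa=K$ and $q=1/2$. If $S\le KmD/320$, then $\rho\ge1/(46080\,Km^2)$.

*Proof.* Let $E_a$ be the event that $a\in\mathcal T$, $|\mathcal T|=2$, the depth of $a$ is at most $D/2$, and $\hat q_a\in[1/4,3/4]$. Without the last condition, the probabilities of these events sum to

$$
K(K-1)\pi^2\cdot(1-\pi)^{K-2}\cdot\frac{\lfloor D/2\rfloor}{D}\ge\frac18\cdot\frac12\cdot\frac25=\frac1{40}.
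$$

When the last condition fails, Pinsker's inequality gives $\mathrm{kl}(\hat q_a,1/2)\ge1/8$. Lemma 4.1 therefore yields $\sum_a\mathbb P(E_a)\ge1/40-8Sh/D\ge1/80$.

On $E_a$, the two values of (3) corresponding to the two values of the hidden bit span an interval $J_a\subseteq[1-\pi,1]$. This interval is determined by $X_a$ and has length at least $h/2$. Let $E_a'$ be the event that $E_a$ holds and the rank of the other member of $\mathcal T$ lies in the middle third of $J_a$.

By (5), $E_a$ is determined by $(\Theta,Z,\mathcal T,X_a)$. Given these variables, the other member's rank is uniform on $[1-\pi,1]$. Thus

$$
\mathbb P(E_a')\ge\frac{h}{6\pi}\,\mathbb P(E_a)=\frac{Kh}3\,\mathbb P(E_a).
$$

The event $E_a'$ belongs to $\mathcal O_a$. On it, selecting $a$ costs at least $h/6$ if the hidden bit is 1, and selecting anyone else costs at least $h/6$ if the bit is 0. The expected regret given $\mathcal O_a$ is therefore at least $h/24$. At most two of the events $E'_a$ hold at once, so

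$$
\rho\ge\frac12\cdot\frac1{80}\cdot\frac{Kh}3\cdot\frac h{24}=\frac1{46080\,Km^2}.\qquad\blacksquare
$$

When there are many more groups than bits, this bound is of order $1/K$ at best. In that range we show instead that the policy often cannot recognize any candidate as being near the top (proof in Appendix A.1).

**Lemma 4.3 (Many groups).** Let $\alpha\ge1$ and $K\le(\kappa M)^\alpha$. Take $m=1$ and $q=2^{-4\alpha-2}$. If $S\le q\kappa D/16$, then

$$
\rho\ge\frac q{32\kappa}-\frac1{K+1}.
$$

Together the two lemmas give the lower bound (proof in Appendix A.2).

**Theorem 4.4.** For every $\alpha\ge1$ there is $c_\alpha>0$ with the following property. Let $0<\varepsilon\le c_\alpha$, $K\le(M/\varepsilon)^\alpha$ and $T\ge1$. If an $S$-bit policy has $\mathbb E R_F(T)\le\varepsilon T$ on every instance satisfying Assumption 1 with $\lambda\ge1/4$, then

$$
S\ge c_\alpha\,S^*(\varepsilon).
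$$

For $\varepsilon\le1/K$ the condition on $K$ holds with $\alpha=1$, so the constant is absolute. The proof uses only the number of possible states. It remains valid if the state is written by someone who knows the instance.

The factor $\log M$ suggests that finite memory is useless when the densities may be arbitrarily large. The next result confirms this (proof in Appendix A.3).

**Proposition 4.5.** For $M\ge2$ and every $S$-bit policy, some instance satisfying Assumption 1 has

$$
\frac{\mathbb E R_F(T)}T\ge\frac K{K+1}-\frac12-\sqrt{\frac{K(S+1)}{\lfloor\log_2M\rfloor}}.
$$

As $M\to\infty$, the right-hand side tends to the regret per round of uniformly random selection.

## 5 The Fair-Table Policy

The policy scores candidates optimistically and converts scores into ranks with a small table of quantiles. It considers only the first $k$ groups, with $k$ as in (1). Set

$$
m=\lceil(k\varepsilon)^{-1/2}\rceil,\qquad \delta=\frac1{km},\qquad N=k(\lceil2Mkm\rceil+1),
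$$

$$
\iota=\lceil\log_2((2+R)dNT)\rceil,\qquad \beta=3+R\sqrt{(d+2)\ln(1+T)}.
$$

Then $k\delta^2\le\varepsilon$, $km\le C\sqrt{k/\varepsilon}$ and $N\le3Mk^2m$. If $k<K$, then $m=1$.

**Labels.** Take a grid of $N/k$ equally spaced points from $-1$ to $1$. Its spacing is at most $\delta/M$. Given regression statistics $(V_\circ,b_\circ)$, the score $g(x)$ is

$$
\langle V_\circ^{-1}b_\circ,x\rangle+\beta\|x\|_{V_\circ^{-1}},
$$

clipped to $[-1,1]$ and rounded up to the grid. A candidate whose score is the $j$-th grid point receives a uniformly random label in $\{(j-1)k+1,\dots,jk\}$. Each label thus has probability at most $1/k$. Let $G_a(c)$ be the probability that a candidate of group $a$ has label at least $c$.

**Tables.** The levels of group $a$ are those of the following numbers that are below 1:

$$
p_j=\frac{j}{k(m-j)}\quad(1\le j<m),\qquad\text{and}\qquad \frac6a.
$$

A table gives a threshold $\tau_{a,p}\in[N]$ for each group $a\le k$ and each of its levels $p$. It is *$\zeta$-accurate* if, for all $a$ and $p$,

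$$
G_a(\tau_{a,p})\ge p-\zeta\qquad\text{and}\qquad G_a(\tau_{a,p}+1)\le p+\zeta. \tag{6}
$$

It defines the nonincreasing estimate $\hat G_a(c)=\min(\{p:\tau_{a,p}<c\}\cup\{1\})$.

**Building tables.** While the score is fixed, tables are built in stages $s=0,1,\dots$ of $\iota^22^s$ rounds each. A stage splits the at most $km$ pairs $(a,p)$ into $\iota$ batches of size at most $\lceil km/\iota\rceil$ and handles the batches one after another.

The pairs in a batch run bisections in parallel, each starting from $(\mathrm{lo},\mathrm{hi})=(1,N+1)$. To test a midpoint $c$, we count how often the label of group $a$ is at least $c$ over $2^s$ rounds. If the frequency is at least $p$, we set $\mathrm{lo}=c$, and otherwise $\mathrm{hi}=c$. After at most $\iota$ tests we have $\mathrm{hi}=\mathrm{lo}+1$, and $\mathrm{lo}$ is inserted into an unordered multiset for group $a$. At the end of the stage, the $j$-th largest element becomes the threshold of the $j$-th smallest level.

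> **Algorithm 1: Fair-Table**
>
> **Requires** $\varepsilon\in(0,1/2]$, $T$, $M$, $R$. Set $V=V_\circ=I_d$ and $b=b_\circ=0$. For $t=1,\dots,T$:
>
> 1. For each $a\le k$, draw the label $c_a$ of $X_{t,a}$ and a uniform $\xi_a\in[0,1]$.
> 2. With the last completed table, compute $\hat y_a=(1-\xi_a)\hat G_a(c_a+1)+\xi_a\hat G_a(c_a)$. If there is no table, set $\hat y_a=1$.
> 3. Select $a_t\in\arg\min_{a\le k}\hat y_a$, breaking ties by index. Pass the labels to the table builder.
> 4. Clip $r_t$ to $\pm(1+RT)$ and round it toward zero to a multiple $\tilde r_t$ of $1/T$. Round the coordinates of $X_{t,a_t}$ toward zero to multiples of $1/(dT)$, obtaining $\tilde X_t$.
> 5. Add $\tilde X_t\tilde X_t^\top$ to $V$ and $\tilde r_t\tilde X_t$ to $b$.
> 6. If $\det V>2\det V_\circ$, set $(V_\circ,b_\circ)=(V,b)$, erase the tables, and restart the builder at stage 0.

**Lemma 5.1 (Memory of Fair-Table).** Algorithm 1 uses at most $C(S^*(\varepsilon)+d^2\iota)$ bits.

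*Proof.* The number of multisets of size at most $m$ in $[N]$ is

$$
\binom{N+m}m\le\big(e(1+N/m)\big)^m\le(11Mk^2)^m.
$$

The table in use and the table under construction therefore take $O(km\log(kM))$ bits. The active bisections take $O(\iota\lceil km/\iota\rceil)=O(km+\iota)$ bits. The statistics $V,b,V_\circ,b_\circ$ and the time since the last restart are stored exactly in $O(d^2\iota)$ bits. ∎

## 6 Regret Analysis

Let $w(x)=2M\beta\|x\|_{V_\circ^{-1}}$, where $V_\circ$ is the matrix in use. If round $t$ falls in stage $s$, let $\zeta_t=\sqrt{2\iota/2^s}$. Call round $t$ *good* if the table in use, when there is one, is $\zeta_t$-accurate and

$$
0\le g(x)-\langle\mu^*,x\rangle\le(\delta+w(x))/M\qquad\text{for all }\|x\|_2\le1. \tag{7}
$$

Whether a round is good is determined before its contexts arrive. The first lemma collects standard estimates (proof in Appendix B.1).

**Lemma 6.1.** All rounds are good with probability at least $1-5/T$. Moreover, with $B=M(1+R)d$, we always have

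$$
\sum_t w(X_{t,a_t})^2\le CB^2\iota^2,\qquad \sum_t\zeta_t^2\le4d\iota^5.
$$

Fix a good round, condition on the past, and write $\zeta=\zeta_t$. Define

$$
y_a=(1-\xi_a)G_a(c_a+1)+\xi_aG_a(c_a),\qquad v_a=1-y_a.
$$

Thus $v_a$ is the exact rank of the candidate's score, with ties broken at random. The $v_a$ are independent and uniform on $[0,1]$, and $\hat y_a$ is a nondecreasing function of $y_a$. We first bound the cost of replacing $y_a$ by $\hat y_a$ (proof in Appendix B.2).

**Lemma 6.2 (Cost of the table).** If $\zeta\le1/k$, then $\mathbb E[y_{a_t}-\min_{a\le k}y_a]\le C(\varepsilon+k\zeta^2)$. If also $m\ge k+4$, then $-\zeta\le\hat y_a-y_a\le\zeta+13k/m$ for every $a\le k$.

Let $\sigma_a(v)$ be the probability that $a$ is selected given $v_a=v$, and set $\sigma_a(v)=0$ for $v<0$. This function is nondecreasing. The next lemma bounds the cost of ranking by scores instead of rewards. It makes the grid error enter quadratically, which allows the coarse grid used in Lemma 5.1.

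**Lemma 6.3 (Cost of the scores).** With $\omega_a=\delta+w(X_a)$,

$$
\mathbb E[(v_a-u_a)\sigma_a(v_a)]\le\mathbb E\big[\omega_a\big(\sigma_a(v_a)-\sigma_a(v_a-\omega_a)\big)\big].
$$

*Proof.* Drop the index $a$ and let $z=\mathcal F(g(X))$. By (7), $u\le z\le u+\omega$. For an independent copy $X'$ of $X$, (7) also gives

$$
v\le\mathbb P\big(g(X')\le g(X)\mid X\big)\le\mathbb P\big(\langle\mu^*,X'\rangle\le g(X)\mid X\big)=z.
$$

Now $z$ is a nondecreasing function of $v$, and $u$ and $v$ have the same law. Hence $\mathbb E[v\sigma(v)]=\mathbb E[u\sigma(u)]$, and the rearrangement inequality gives $\mathbb E[z\sigma(u)]\le\mathbb E[z\sigma(v)]$. Therefore

$$
\mathbb E[(v-u)\sigma(v)]=\mathbb E[u(\sigma(u)-\sigma(v))]\le\mathbb E[(z-u)(\sigma(v)-\sigma(u))].
$$

The claim follows from $0\le z-u\le\omega$ and $u\ge v-\omega$. ∎

Adding the two costs bounds the regret of a round (proof in Appendix B.3).

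**Lemma 6.4 (Instant regret bound).** Let $W=\mathbb E[w(X_{t,a_t})^2\mid\text{past}]$. The conditional expected regret of a good round is at most

$$
C\varepsilon+C\min\Big\{k^2\zeta^2+\sqrt W,\ \ \frac{K^2\zeta^2+K^5W}{\lambda^2}\Big\}.
$$

**Theorem 6.5.** Under Assumption 1, Algorithm 1 uses at most $C(S^*(\varepsilon)+d^2\iota)$ bits and satisfies

$$
\mathbb E R_F(T)\le C\varepsilon T+C\iota^5\min\Big\{dk^2+B\sqrt T,\ \ \frac{K^5B^2}{\lambda^2}\Big\}.
$$

*Proof.* The memory bound is Lemma 5.1. Rounds that are not good contribute at most 5 in expectation. For the others, sum each bound of Lemma 6.4 using Lemma 6.1. For the first bound, also use $\sum_t\mathbb E\sqrt{W_t}\le(T\sum_t\mathbb EW_t)^{1/2}$. ∎

**Corollary 6.6.** Fix $K,d,M,R$, $\lambda_0\in(0,1/4]$ and $\gamma\in(0,1)$. For all sufficiently large $T$, the least memory that guarantees $\mathbb ER_F(T)\le T^\gamma$ on all instances with $\lambda\ge\lambda_0$ is

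$$
\Theta\big(\sqrt K\,\log(KM)\;T^{(1-\gamma)/2}\big)\ \text{bits},
$$

with absolute implied constants.

*Proof.* Apply Theorem 4.4 with $\alpha=1$ and $\varepsilon=T^{\gamma-1}$, and Theorem 6.5 with $\varepsilon=T^{\gamma-1}/(2C)$. The additive terms in Theorem 6.5 are polylogarithmic in $T$. ∎

**Remark 6.1 (Standard regret).** The regression estimates in Appendix B.1 hold for any selection rule. With the same rounding, OFUL therefore has standard pseudo-regret $\tilde O((1+R)d\sqrt T)$ using $O(d^2\log((2+R)dT))$ bits. At regret $\tilde O(\sqrt T)$, the fair objective needs exponentially more memory as a function of $T$.

**Remark 6.2 (Why the scores are optimistic).** We do not use the regret theorem of [1]. Its proof, in Appendix C.3 there, equates the second moment matrix of a selected candidate with that of a random candidate from the same group. These matrices can be very different. If, in every group, only the lowest-scoring fraction $p$ has a component along some direction, then selection by exact score rank observes that direction with probability $p^K$.

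## 7 Conclusions and Future Work

The linear memory of Fair-Greedy can be reduced to order $T^{1/4}$ bits at fair pseudo-regret $\sqrt T$, and no further. More generally, (1) gives the memory needed for regret $\varepsilon$ per round, including its dependence on the number of groups and on the density bound.

Three questions remain. Fair-Table does not have the exact demographic parity of Fair-Greedy, and we do not know whether exact parity costs additional memory. Theorem 4.4 does not cover $K$ superpolynomial in $M/\varepsilon$. Finally, we have not optimized the additive terms in Theorem 6.5, which determine the horizon from which the two bounds match.

# Appendices

## A Proofs of Results in Sec. 4

### A.1 Proof of Lemma 4.3

Here $h=\pi=1/(2\kappa)$. Let $n=\lfloor3D/4\rfloor\ge D/2$. Call $a$ *exceptional* if $a\in\mathcal T$ and at least one of the following holds:

- (a) $\hat q_a<q/2$;
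- (b) the depth of $a$ exceeds $n$, and more than half of the first $n$ bits of $\theta_{a,1}$ are ones.

This event belongs to $\mathcal O_a$.

For $x\le q$ we have $\mathrm{kl}(x,q)\ge(q-x)^2/(2q)$, so (a) implies $\mathrm{kl}(\hat q_a,q)\ge q/8$. By Lemma 4.1, some $a\in\mathcal T$ satisfies (a) with probability at most $8Sh/(qD)\le1/4$.

A given string has more than $n/2$ ones among its first $n$ bits with probability at most

$$
2^nq^{n/2}\le(4q)^{D/4}=2^{-\alpha D}\le(\kappa M)^{-\alpha}\le1/K.
$$

So some $a\in\mathcal T$ satisfies (b) with probability at most $\pi\le1/4$. With probability at least $1/2$, no candidate is exceptional.

If $a\notin\mathcal T$, then $1-u_a\ge h$. If $a\in\mathcal T$ has depth $i$, then (3) gives

$$
\mathbb E[1-u_a\mid\mathcal O_a]\ge\frac hD\Big(\sum_{l<i}(1-\theta_{a,1,l})+(D-i)\hat q_a\Big).
$$

For a candidate that is not exceptional, this is at least $hq/8$ when $i\le n$, and at least $h/4$ when $i>n$. Since $\{a_t=a\}\in\mathcal O_a$,

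$$
\mathbb E[1-u_{a_t}]=\sum_a\mathbb E\big[\mathbf 1\{a_t=a\}\,\mathbb E[1-u_a\mid\mathcal O_a]\big]\ge\frac12\cdot\frac{hq}8=\frac q{32\kappa}.
$$

Subtracting $\mathbb E[1-\max_au_a]=1/(K+1)$ completes the proof. ∎

### A.2 Proof of Theorem 4.4

The bounds on $\rho$ hold for every round and every seed, under a law of $\Theta$ that depends on neither. A bound $\rho>\varepsilon$ would therefore give an instance with $\mathbb ER_F(T)>\varepsilon T$. Let $c=10^{-5}$.

*Case $K\varepsilon\le c$.* Then $k=K$. Take $m=\lfloor\sqrt{c/(K\varepsilon)}\rfloor\ge1$, so that $1/(46080Km^2)>\varepsilon$. Lemma 4.2 forces

$$
S>\frac{KmD}{320}\ge\frac{\sqrt c}{640}\sqrt{K/\varepsilon}\,\log_2(KM).
$$

*Case $K\varepsilon>c$.* Take $q=2^{-8\alpha-2}$ and $\kappa=qc/(64\varepsilon)$. If $c_\alpha$ is small enough, then $\kappa\ge\varepsilon^{-1/2}\ge2$, and hence $K\le(\kappa M)^{2\alpha}$. Also,

$$
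\frac q{32\kappa}-\frac1{K+1}>\frac{2\varepsilon}c-\frac\varepsilon c>\varepsilon.
$$

Lemma 4.3, applied with $2\alpha$, forces

$$
S>\frac{q\kappa D}{16}\ge\frac{q^2c}{2048}\cdot\frac{\log_2(M/\varepsilon)}\varepsilon.
$$

Since $k\le2/\varepsilon$, we have $S^*(\varepsilon)\le3\varepsilon^{-1}\log_2(M/\varepsilon)$, and the claim follows. ∎

### A.3 Proof of Proposition 4.5

Take $m=\pi=1$, $q=1/2$ and $D=\lfloor\log_2M\rfloor$, so that the density is at most $M$. By (3),

$$
\Delta_a:=\mathbb E[u_a\mid\mathcal O_a]-\frac12=\frac1D\Big(\sum_{l<i}\big(\theta_{a,1,l}-\tfrac12\big)+\chi-\tfrac12\Big)+\frac{D-i}D\big(\tfrac12-\hat q_a\big).
$$

The first term has second moment at most $1/(4D)$. By Pinsker's inequality and the first claim of Lemma 4.1, the second term has second moment at most $S/(2D)$. Hence $\mathbb E\Delta_a^2\le(S+1)/D$, and

$$
\mathbb E u_{a_t}-\frac12=\sum_a\mathbb E[\mathbf 1\{a_t=a\}\Delta_a]\le\Big(\sum_a\mathbb E\Delta_a^2\Big)^{1/2}\le\sqrt{K(S+1)/D}.
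$$

Sum over rounds and choose a value of $\Theta$ whose regret is at least the average. ∎

## B Proofs of Results in Sec. 6

### B.1 Proof of Lemma 6.1

**Scores.** Let $V_t,b_t$ be the statistics after round $t$. No reward is clipped, except with probability at most $2Te^{-T^2/2}\le2/T$. In that case $\tilde r_t=\langle\mu^*,\tilde X_t\rangle+\eta_t+e_t$ with $|e_t|\le2/T$.

We use [14, Theorem 1]. For predictable vectors $\tilde X_s$, conditionally $R$-subgaussian noise and $V_t=I_d+\sum_{s\le t}\tilde X_s\tilde X_s^\top$, it states that with probability at least $1-1/T$,

$$
\Big\|\sum_{s\le t}\eta_s\tilde X_s\Big\|_{V_t^{-1}}^2\le R^2(\ln\det V_t+2\ln T)\qquad\text{for all }t.
$$

We also have $\ln\det V_t\le d\ln(1+T)$, $\|\sum_se_s\tilde X_s\|_{V_t^{-1}}\le(\sum_se_s^2)^{1/2}\le2$ and $\|\mu^*\|_{V_t^{-1}}\le1$. Thus $\|V_t^{-1}b_t-\mu^*\|_{V_t}\le\beta$ for all $t$, and (7) follows by Cauchy–Schwarz.

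**Tables.** Condition on the past at the start of a test in stage $s$, and imagine that the test is completed even if a restart interrupts it. By Hoeffding's inequality, its frequency errs by more than $\sqrt{\iota/2^s}$ with probability at most $2e^{-2\iota}$. At most $kmT$ tests are started, so no test errs by this much, except with probability at most $2/T$.

On this event each bisection output satisfies (6) with $\zeta=\sqrt{\iota/2^s}$, which is the value of $\zeta_t$ in stage $s+1$. Sorting preserves (6). Indeed, let $p$ be the $j$-th smallest level. The $j$-th largest output is at most the output of some level $p'\ge p$, which gives the first inequality. It is also at least the output of some level $p''\le p$, which gives the second.

**Sums.** In round $t$ we have $V_\circ\preceq V_{t-1}$ and $\det V_{t-1}\le2\det V_\circ$, so $V_{t-1}\preceq2V_\circ$. Therefore

$$
\|X_{t,a_t}\|^2_{V_\circ^{-1}}\le4\|\tilde X_t\|^2_{V_{t-1}^{-1}}+\frac4{T^2}\le8\ln\frac{\det V_t}{\det V_{t-1}}+\frac4{T^2},
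$$

where we used $x\le2\ln(1+x)$ on $[0,1]$. Summing gives the first bound. For the second, the builder is started at most $2d\iota$ times, each run has at most $\iota$ stages, and each stage contributes at most $2\iota^3$ to $\sum_t\zeta_t^2$. ∎

### B.2 Proof of Lemma 6.2

By (6), $\hat G_a(c)\ge G_a(c)-\zeta$, and $\hat G_a(c)\le p$ for every level $p>G_a(c)+\zeta$. The second statement also holds for the discarded values $p\ge1$. With $p_0=0$, we have for $0\le j\le m-2$

$$
p_{j+1}-p_j=\frac{m}{k(m-j)(m-j-1)}\le\frac{2(1+kp_j)^2}{km},
$$

and $p_{m-1}=(m-1)/k$. Each label has probability at most $1/k$, so $G_a(c)+\zeta\le y_a+2/k$ for $c\in\{c_a,c_a+1\}$. Averaging over these two values of $c$ gives three facts:

- (i) $\hat y_a\ge y_a-\zeta$;
- (ii) if $ky_a<m-3$, then $\hat y_a\le y_a+\zeta+2(3+ky_a)^2/(km)$;
- (iii) if $y_a\le3/a$, then $\hat y_a\le6/a$.

When $m\ge k+4$, fact (ii) always applies, and the second claim follows from $2(3+k)^2\le13k^2$.

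For the first claim, let $Y=\min_{a\le k}y_a$ and $\Delta(y)=2\zeta+2(3+ky)^2/(km)$. On $\{kY<m-3\}$, facts (i) and (ii) give $y_{a_t}\le Y+\Delta(Y)$. The loss $y_{a_t}-Y$ is then zero unless a second candidate lies within $\Delta(Y)$ of $Y$. Given $Y=y$, the other $k-1$ values are uniform on $[y,1]$. This event therefore contributes at most

$$
\int_0^1k(1-y)^{k-1}\,\frac{(k-1)\Delta(y)^2}{1-y}\,dy\le e^2k^2\int_0^\infty e^{-ky}\Delta(y)^2\,dy\le C\Big(k\zeta^2+\frac1{km^2}\Big).
$$

The complementary event has probability at most $e^{3-m}$. To handle it, let $J=\max\{a\le k:y_a\le3/a\}$. For $j\le k$,

$$
\mathbb P(J\le j)=\prod_{a=j+1}^k(1-3/a)_+\le\prod_{a=j+1}^k(1-1/a)^3=(j/k)^3,
$$

so $\mathbb EJ^{-2}\le3/k^2$. Facts (i) and (iii) give $y_{a_t}\le\hat y_J+\zeta\le7/J$. By Cauchy–Schwarz, the contribution is at most $7\sqrt3\,e^{(3-m)/2}/k\le C/(km^2)$. Finally, $1/(km^2)\le\varepsilon$. ∎

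### B.3 Proof of Lemma 6.4

The regret of a round is at most 1 and $\lambda\le1$, so we may assume $\zeta\le1/k$. In particular, a table is in use. The expected regret equals

$$
\Big(\frac K{K+1}-\frac k{k+1}\Big)+\mathbb E\Big[y_{a_t}-\min_{a\le k}y_a\Big]+\sum_{a\le k}\mathbb E[(v_a-u_a)\sigma_a(v_a)].
$$

The first term is at most $\varepsilon$, and Lemma 6.2 bounds the second. For the third we apply Lemma 6.3 and use the inequality

$$
\int_0^s\big(\sigma_a(v)-\sigma_a(v-x)\big)\,dv\le x\,\sigma_a(s)\qquad(x\ge0,\ 0\le s\le1). \tag{8}
$$

Write $w_a=w(X_a)$, and note that $W=\sum_a\mathbb E[w_a^2\sigma_a(v_a)]$. By (8), the events $\{w_a\le\delta\}$ contribute at most $4k\delta^2\le4\varepsilon$ in total. The remainder is at most

$$
\mathcal E=\sum_{a\le k}\mathbb E\big[\mathbf 1\{w_a>\delta\}\,2w_a\big(\sigma_a(v_a)-\sigma_a(v_a-2w_a)\big)\big].
$$

Dropping the subtracted term gives $\mathcal E\le2\sqrt W$, which proves the first bound.

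Dropping it also gives $\mathcal E\le2W/\delta=2kmW$, which proves the second bound when $m<208K/\lambda$. The second bound is trivial when $\zeta>\lambda/32$.

In the remaining case, $k=K$ and $\bar\Delta:=2\zeta+13K/m\le\lambda/8$. By Lemma 6.2, group $a$ is selected if $v_a$ exceeds every other $v_b$ by more than $\bar\Delta$. It is not selected if some $v_b$ exceeds $v_a$ by more than $\bar\Delta$. Hence

$$
(v-\bar\Delta)_+^{K-1}\le\sigma_a(v)\le(v+\bar\Delta)^{K-1}. \tag{9}
$$

*Candidates with $v_a\ge\lambda/2$.* By (9) and Bernoulli's inequality,

$$
\sigma_a(v_a)-\sigma_a(v_a-2w_a)\le\frac{4K(w_a+\bar\Delta)}\lambda\,\sigma_a(v_a).
$$

These candidates contribute to $\mathcal E$ at most

$$
\frac{8K}\lambda\big(W+\bar\Delta\sqrt W\big)\le\frac{8KW}\lambda+\frac{\bar\Delta^2}{K^3}+\frac{16K^5W}{\lambda^2},
$$

and $\bar\Delta^2/K^3\le C(\zeta^2+\varepsilon)$.

*Candidates with $v_a<\lambda/2$.* Let $\bar w$ be the supremum of $w$ over the supports of all groups. By (8) and (9), these candidates contribute at most $4K\bar w^2(5\lambda/8)^{K-1}$.

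Every $x$ in these supports lies in the range of $\Sigma$ and has norm at most 1, so $xx^\top\preceq\Sigma/\lambda$. Since $w^2$ is a positive semidefinite quadratic form, $\sum_a\mathbb Ew_a^2\ge K\lambda\bar w^2$. The events $\{v_a<3\lambda/4\}$ account for at most $3K\lambda\bar w^2/4$ of this sum. Outside them, $\sigma_a(v_a)\ge(5\lambda/8)^{K-1}$ by (9). Therefore

$$
W\ge\frac{K\lambda\bar w^2}4\,(5\lambda/8)^{K-1},
$$

and the contribution is at most $16W/\lambda$. Adding the two contributions proves the second bound. ∎
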